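# A Linearization Principle for Error Bounds in Smooth Monotone Complementarity Problems with Nonisolated and Degenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper characterizes local error bounds for the nonlinear complementarity problem (NCP) and, more generally, for the generalized equation $0\in F(x)+B(x)$ with $B$ maximal monotone. The mapping $F$ is assumed to be of class $C^m$ and monotone on the whole space, and solutions may be nonisolated and degenerate. We show that a Lipschitzian error bound holds at a solution if and only if the linearized problem has such a bound and has the same solutions nearby. The same is true for every Hölder exponent $1/p$ with $1\le p\le m$ and $p<3$. For $3\le p\le m$, it is true once the gradient of an explicit convex polynomial is added to the linearization.

For NCP, it follows that a bound with $p\le m$ forces the solution set to be locally polyhedral, and remains valid when $p$ is rounded down to an odd integer. If $F$ is $C^\infty$, the best exponent is one of $1,1/3,1/5,\ldots$, and it is the same at all solutions where some Hölder bound holds. We deduce that the additional error bound required by the superlinearly convergent algorithm of Dan, Yamashita and Fukushima follows from their other assumptions. For $C^\infty$ NCPs having a Hölder but no Lipschitzian bound at every solution, we also find the sharp rate of the exact proximal point algorithm with constant or geometric parameters.

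## 1 Introduction

Given a mapping $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$\mathrm{NCP}(F):\quad x\ge 0,\quad F(x)\ge 0,\quad \langle x,F(x)\rangle=0 .$$

It is the special case of the generalized equation

$$\mathrm{GE}(F):\quad 0\in F(x)+B(x)$$

in which $B$ is the normal cone mapping of $\Re^n_+$. Other choices of $B$ give variational inequalities and semidefinite complementarity problems. We always assume that $F$ is monotone on all of $\Re^n$ and of class $C^m$ with $m\ge1$, that $B$ is maximal monotone, and that the solution set $X^*$ is nonempty.

When solutions are not isolated, proofs of fast convergence usually rest on a local error bound. Under such a bound, Yamashita and Fukushima [24] obtained superlinear convergence of a proximal point algorithm (PPA) for NCP. To treat a degenerate limit $x^*$, Dan, Yamashita and Fukushima [4] identify the index sets

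$$P^*=\{i\mid x_i^*>0\},\quad N^*=\{i\mid F_i(x^*)>0\},\quad C^*=\{i\mid x_i^*=F_i(x^*)=0\}$$

and apply a Levenberg-Marquardt method to

$$G_{x^*}(x):=\big(F_{P^*}(x),\,x_{N^*},\,F_{C^*}(x),\,x_{C^*}\big)=0. \tag{1.1}$$

Their theorem needs two error bounds, one for NCP($F$) and one for (1.1), and they ask for milder conditions ensuring the second. Behind this lies a more basic question: which monotone problems have an error bound, and with what exponent?

The classical sufficient conditions for a Lipschitzian bound for NCP are that $F$ be strongly monotone [16] or affine [19]. Hölder bounds are known for analytic data with an unspecified exponent [13], and for polynomial data with an exponent depending on degree and dimension [17]. Mordukhovich, Yuan, Zeng and Zhang [15] and Lee and Wright [11] prove superlinear convergence of proximal Newton methods under exponents larger than $1/2$.

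The conjunction of a Lipschitzian bound and isolatedness of the solution is preserved by linearization, but the bound alone is not preserved in general [5, Sections 3H and 3I]. For nonisolated solutions, first-order descriptions are known for smooth equations [1], for KKT systems with an isolated primal solution [10], and for unconstrained minimization [18]. The last paper also notes a self-improvement of Łojasiewicz exponents.

In this paper, we show that monotonicity restores the linearization principle at arbitrary solutions. The main result, Theorem 3.1, is a necessary and sufficient condition for an error bound with exponent $1/p$, where $1\le p\le m$. For $p<3$, the condition is that the linearized problem have the same bound and, locally, the same solutions. For NCP, we obtain the following consequences.

- If $F$ is $C^1$, a Lipschitzian bound holds at $x^*$ if and only if NCP($F$) and its linearization at $x^*$ have the same solutions near $x^*$. In that case (1.1) has an error bound too.
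- If $F$ is $C^2$, a bound with exponent $1/2$ implies a Lipschitzian bound. If $F$ is $C^3$, any exponent above $1/3$ does.
- If $F$ is $C^\infty$, there is an odd integer $\omega$, determined by the derivatives of $F$ at any one solution, such that the best exponent is $1/\omega$ wherever a Hölder bound holds.

The proof uses nested subspaces along which $F$ is flat. For convex functions, such subspaces and the reduction of growth estimates to lines are known from the work of Schulz [22] and McNeal [14]; see also Yang [25] for convex polynomials. Here $F$ need not be a gradient, $B$ is arbitrary, and the estimates have to be uniform along the solution set.

Section 2 collects the facts that we need. Section 3 proves the linearization principle. Section 4 derives its consequences for NCP and other polyhedral problems, and Section 5 closes with some open questions.

## 2 Preliminaries

This section fixes notation and recalls some standard results. We write $T:=F+B$. This operator is maximal monotone, so $X^*$ is closed and convex.

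### 2.1 Error bounds

The natural residual of GE($F$) is

$$H_F(x):=x-(I+B)^{-1}(x-F(x)).$$

For NCP it equals $\min\{x,F(x)\}$, and the Fischer-Burmeister residual is equivalent to it [23].

**Definition 2.1** *Let $p\ge1$. We say that GE($F$) has an error bound of order $p$ at $x^*\in X^*$ if there is $K>0$ such that*

$$\mathrm{dist}(x,X^*)^p\le K\|H_F(x)\|$$

*for all $x$ near $x^*$.*

Thus order $p$ means Hölder exponent $1/p$, and order 1 is the Lipschitzian bound.

**Lemma 2.1** *The error bound of order $p$ fails at $x^*$ if and only if there are $x^k\to x^*$ with $x^k\notin X^*$, and $w^k\in T(x^k)$, such that $\|w^k\|=o(\mathrm{dist}(x^k,X^*)^p)$.*

**Proof:** If $w\in T(x)$, then $x=(I+B)^{-1}(x-F(x)+w)$, so $\|H_F(x)\|\le\|w\|$. This proves the "if" part.

Conversely, suppose that $y^k\to x^*$, $y^k\notin X^*$ and $\|H_F(y^k)\|=o(\mathrm{dist}(y^k,X^*)^p)$. Put $x^k:=y^k-H_F(y^k)$ and $w^k:=H_F(y^k)+F(x^k)-F(y^k)$. Then $w^k\in T(x^k)$, $\|w^k\|=O(\|H_F(y^k)\|)$ and $\mathrm{dist}(x^k,X^*)/\mathrm{dist}(y^k,X^*)\to1$. □

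We call $B$ *polyhedral* if its graph is a finite union of polyhedra, as it is for NCP. The next results are due to Robinson [19] and Hoffman [9], respectively.

**Theorem 2.1** (i) *If $F$ is affine and $B$ is polyhedral, there are $K_1,K_2>0$ such that $\mathrm{dist}(x,X^*)\le K_1\|w\|$ whenever $w\in T(x)$ and $\|w\|\le K_2$.*

(ii) *If $\Phi$ is affine, $Z$ is a polyhedron and $\Phi^{-1}(Z)\neq\emptyset$, there is $K_3>0$ such that $\mathrm{dist}(x,\Phi^{-1}(Z))\le K_3\,\mathrm{dist}(\Phi(x),Z)$ for all $x$. In particular, the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the distances to them.*

In case (i), $X^*$ is a convex finite union of polyhedra, and hence a polyhedron [20, Theorem 19.6].

### 2.2 The PPA

For each $x$ and $\lambda>0$, there is a unique pair $(x^+,w)$ such that

$$x=x^++\lambda w,\qquad w\in T(x^+). \tag{2.1}$$

For $z\in X^*$ we have

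$$\|x-z\|^2=\|x^+-z\|^2+2\lambda\langle w,x^+-z\rangle+\lambda^2\|w\|^2, \tag{2.2}$$

and all three terms on the right are nonnegative. The exact PPA repeats (2.1) with parameters $\lambda_k$, which correspond to $1/c_k$ in [4]. Its iterates converge to a solution if $\inf_k\lambda_k>0$ [21].

### 2.3 Flat directions

The following lemma is a known consequence of monotonicity; compare the convexity of the extended solution set in [6].

**Lemma 2.2** *Let $g$ be continuous and monotone on an open convex set $\Omega$. If $x,y\in\Omega$ and $\langle g(x)-g(y),x-y\rangle=0$, then $g$ is affine on the segment $[x,y]$.*

**Proof:** For $\theta\in[0,1]$, put $x_\theta:=(1-\theta)x+\theta y$ and $g_\theta:=(1-\theta)g(x)+\theta g(y)$. For every $\xi\in\Omega$, the hypothesis gives

$$\langle g(\xi)-g_\theta,\xi-x_\theta\rangle=(1-\theta)\langle g(\xi)-g(x),\xi-x\rangle+\theta\langle g(\xi)-g(y),\xi-y\rangle\ge0 .$$

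Taking $\xi=x_\theta+se$ and letting $s\downarrow0$, we get $\langle g(x_\theta)-g_\theta,e\rangle\ge0$ for every $e$. □

Let $S_z$ and $A_z$ be the symmetric and skew-symmetric parts of the Jacobian $F'(z)$, and define

$$R_z(h):=F(z+h)-F(z)-A_zh,$$

$$Q_z(h):=\langle R_z(h),h\rangle=\langle F(z+h)-F(z),h\rangle .$$

Then $R_z$ is monotone, $R_z'(0)=S_z$ and $Q_z\ge0$. Monotonicity of $B$ gives

$$Q_z(x-z)\le\langle w,x-z\rangle\qquad\forall z\in X^*,\ w\in T(x). \tag{2.3}$$

In particular, $Q_z(x-z)=0$ for $x,z\in X^*$. By Lemma 2.2, $F$ is then affine on $[z,x]$. It follows that $S_z(x-z)=0$ and

$$F(x)=F(z)+F'(z)(x-z)=F(z)+A_z(x-z)\qquad\forall x,z\in X^*. \tag{2.4}$$

For $i=0,1,\ldots,m$, define the set of flat directions of order $i$ by

$$V_i(z):=\{d\mid Q_z(sd)=o(|s|^{i+1})\text{ as }s\to0\}.$$

Equivalently, $d\in V_i(z)$ when the derivatives of orders $1,\ldots,i$ of $s\mapsto\langle F(z+sd),d\rangle$ vanish at $0$. These sets decrease with $i$, starting from $V_0(z)=\Re^n$ and $V_1(z)=\ker S_z$. For $z\in X^*$, we have $X^*-z\subseteq V_m(z)$.

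Since $Q_z(sd)\ge0$ for both signs of $s$, its Taylor expansion cannot begin with an odd power. Therefore

$$V_i(z)=V_{i-1}(z)\qquad\text{for even } i \text{ with } 2\le i\le m. \tag{2.5}$$

## 3 The linearization principle

In this section, we show that the sets $V_i(z)$ are subspaces which control the nonlinear part of $F$. We then use them to transfer approximate solutions between GE($F$) and a model problem.

### 3.1 A two-dimensional estimate

The first lemma says that $Q_z$ controls the cross terms $\langle R_z(u),v\rangle$. It is a local counterpart of a property of subdifferentials used by Brezis and Haraux [2]. No symmetry of $F'$ is needed, because it suffices to remove the skew part at the single point $z$.

**Lemma 3.1** *Let $\{z^k\}$ be bounded, let $u^k,v^k\to0$, and let $t_k>0$ satisfy $\|u^k\|^{m+1}+\|v^k\|^{m+1}=O(t_k)$. Suppose that $Q_{z^k}(u^k)=o(t_k)$.*

(i) *If $Q_{z^k}(v^k)=O(t_k)$, then $\langle R_{z^k}(u^k),v^k\rangle=o(t_k)$ and $\langle R_{z^k}(v^k),u^k\rangle=o(t_k)$.*

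(ii) *If $Q_{z^k}(v^k)=o(t_k)$, then $Q_{z^k}(u^k\pm v^k)=o(t_k)$.*

**Proof:** Let $\Pi$ be the finite-dimensional space of polynomial mappings $\pi:\Re^2\to\Re^2$ of degree at most $m$ with $\pi(0)=0$ and $\pi'(0)$ symmetric. Let $e_1,e_2$ be the coordinate vectors and $\Sigma:=[-2,2]^2$.

Suppose that $\pi\in\Pi$ is monotone on $\Sigma$ and $\langle\pi(e_i),e_i\rangle=0$. By Lemma 2.2, $\pi(se_i)=s\pi'(0)e_i$ for $s\in[0,1]$, and hence for all $s$. The matrix $\pi'(0)$ is symmetric and positive semidefinite, and its $i$th diagonal entry is zero. So $\pi'(0)e_i=0$, and $\pi$ vanishes on the $i$th axis.

If this happens for both $i=1$ and $i=2$, then Lemma 2.2 shows that $\pi$ vanishes on the triangle with vertices $0,e_1,e_2$, and thus $\pi=0$. Consequently, the function

$$\nu(\pi):=|\langle\pi(e_1),e_1\rangle|+|\langle\pi(e_2),e_2\rangle|+\max_{a,b\in\Sigma}\langle\pi(a)-\pi(b),b-a\rangle$$

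is positive on $\Pi\setminus\{0\}$. It is continuous and positively homogeneous, so its level sets are bounded.

Now let $E_k$ be the matrix with columns $u^k,v^k$, and put

$$g_k(a):=t_k^{-1}E_k^TR_{z^k}(E_ka).$$

The mapping $g_k$ is monotone, and its Taylor polynomial $\pi_k$ of degree $m$ at $0$ belongs to $\Pi$. The $m$th derivative of $F$ is uniformly continuous on bounded sets, and $\|E_k\|^{m+1}=O(t_k)$. Hence $g_k-\pi_k\to0$ uniformly on bounded sets.

In both cases of the lemma, $\langle g_k(e_1),e_1\rangle\to0$ and $\langle g_k(e_2),e_2\rangle$ is bounded. Thus $\{\nu(\pi_k)\}$ is bounded, and so is $\{\pi_k\}$.

Let $\pi$ be any accumulation point of $\{\pi_k\}$. It is monotone on $\Re^2$ and vanishes on the first axis. In particular, $\langle\pi(e_1),e_2\rangle=0$. Moreover, $\langle\pi(e_2),e_2-se_1\rangle\ge0$ for every real $s$, which forces $\langle\pi(e_2),e_1\rangle=0$. This proves (i). In case (ii) we have $\pi=0$, and evaluation at $e_1\pm e_2$ gives the assertion. □

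Each $V_i(z)$ is closed under scalar multiplication. Applying (ii) with $t_k=|s_k|^{i+1}$ and $s_k\to0$ shows that it is closed under addition. Hence $V_i(z)$ is a linear subspace.

### 3.2 Flat directions along the solution set

We first show that, below the top order, these subspaces do not depend on the solution.

**Lemma 3.2** *Let $z,z'\in X^*$. Then $V_i(z)=V_i(z')$ for all $i<m$. If $m\ge2$, then $A_zd=A_{z'}d$ for all $d\in V_1(z)$.*

**Proof:** By (2.5), we may assume that $i$ is odd. Let $d\in V_i(z)=V_{i+1}(z)$ and $R:=R_z$. We claim that

$$\limsup_{k\to\infty}\ s_k^{-(i+1)}\langle R(y^k),s_kd-y^k\rangle\le0 \tag{3.1}$$

whenever $s_k\downarrow0$ and $\{y^k\}$ is bounded. Put

$$v^k:=s_kd+s_k(y^k-s_kd),\qquad t_k:=s_k^{i+2}+Q_z(v^k).$$

Then $v^k=O(s_k)$, $Q_z(s_kd)=o(t_k)$ and $i+2\le m+1$. For large $k$, the point $v^k$ lies between $s_kd$ and $y^k$. Monotonicity and Lemma 3.1 (i) therefore yield

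$$s_k\langle R(y^k),s_kd-y^k\rangle\le\langle R(v^k),s_kd-v^k\rangle=o(t_k)-Q_z(v^k)\le o(s_k^{i+2}),$$

which proves (3.1).

Let $b:=z'-z$, $\theta\in(0,1)$ and $z_\theta:=z+\theta b\in X^*$. By (2.4), $R(b)=R(\theta b)=0$. Fix $e\in\Re^n$, and put $y:=\theta b+se$ with $s>0$. Then

$$s\langle R(y),d-e\rangle=(1-\theta)\Big\langle R(y),\frac{s}{1-\theta}d-y\Big\rangle+\theta\langle R(y),b-y\rangle .$$

The last term is nonpositive by monotonicity. Since $R(y)=F(z_\theta+se)-F(z_\theta)-sA_ze$, it follows from (3.1) that

$$\limsup_{s\downarrow0}\ s^{-i}\langle F(z_\theta+se)-F(z_\theta)-sA_ze,\ d-e\rangle\le0. \tag{3.2}$$

The choice $e=d/2$ gives $d\in V_i(z_\theta)$.

For $i=1$, inequality (3.2) says that $\langle(F'(z_\theta)-A_z)e,d-e\rangle\le0$ for all $e$. Taking $e$ small and of either sign gives $(F'(z_\theta)-A_z)^Td=0$. Since $S_{z_\theta}d=0$, this means that $A_{z_\theta}d=A_zd$.

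Finally, let $\theta\uparrow1$ and use the continuity of the derivatives of $F$. This gives $V_i(z)\subseteq V_i(z')$ and the assertion on $A_{z'}$. The reverse inclusion follows by symmetry. □

From now on, we fix $x^*\in X^*$ and write $V_i:=V_i(x^*)$.

**Lemma 3.3** *Let $1\le i\le m$, $z^k\to x^*$ and $0\ne h^k\to0$. If $Q_{z^k}(h^k)=o(\|h^k\|^{i+1})$, then $\mathrm{dist}(h^k,V_i)=o(\|h^k\|)$.*

**Proof:** Put $\delta_k:=\|h^k\|$, $d^k:=h^k/\delta_k$ and $f_k(s):=\langle F(z^k+sd^k)-F(z^k),d^k\rangle$. By monotonicity,

$$0\le f_k(\theta\delta_k)\le f_k(\delta_k)=o(\delta_k^i)\qquad\forall\theta\in[0,1].$$

By Taylor's theorem, the polynomials $\sum_{l=1}^if_k^{(l)}(0)\delta_k^{l-i}\theta^l/l!$ then tend to zero uniformly on $[0,1]$. Hence $f_k^{(l)}(0)\to0$ for $l=1,\ldots,i$. So every accumulation point of $\{d^k\}$ lies in $V_i$. □

Fix a real number $p\in[1,m]$, and let $j$ be the largest odd integer not exceeding $p$. The next lemma compares $Q_z$ with the convex polynomial

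$$\psi(h):=\sum_{i=1,3,\ldots,j}\mathrm{dist}(h,V_i)^{i+1}.$$

**Lemma 3.4** *Let $z^k\in X^*$, $z^k\to x^*$ and $h^k\to0$, and let $t_k>0$ satisfy $\|h^k\|^{p+1}=O(t_k)$. Then*

$$Q_{z^k}(h^k)=o(t_k)\iff\psi(h^k)=o(t_k).$$

*The same equivalence holds with $O(t_k)$ in place of $o(t_k)$.*

**Proof:** By (2.5), every $h$ has an orthogonal decomposition

$$h=h_1+h_3+\cdots+h_j+\bar h,\qquad h_i\in V_{i-1}\cap V_i^\perp,\quad \bar h\in V_j=V_{\lfloor p\rfloor}.$$

We have $\mathrm{dist}(h,V_i)=\|h_1+h_3+\cdots+h_i\|$. Since $h^k\to0$, the numbers $\psi(h^k)$ and

$$\tau_k:=\sum_{i=1,3,\ldots,j}\|h_i^k\|^{i+1}$$

are therefore bounded by constant multiples of each other.

By Lemma 3.2, $h^k_i\in V_{i-1}(z^k)$, so

$$Q_{z^k}(h_i^k)=O(\|h_i^k\|^{i+1}). \tag{3.3}$$

Let $q:=\lceil p\rceil\le m$. In the same way $\bar h^k\in V_{q-1}(z^k)$, and hence

$$Q_{z^k}(\bar h^k)=\frac1{q!}\big\langle F^{(q)}(x^*)[\bar h^k,\ldots,\bar h^k],\bar h^k\big\rangle+o(\|\bar h^k\|^{q+1}).$$

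If $p=q$, the first term vanishes because $\bar h^k\in V_q$. If $p<q$, it is $o(\|h^k\|^{p+1})$. In both cases,

$$Q_{z^k}(\bar h^k)=o(t_k). \tag{3.4}$$

If $\psi(h^k)=o(t_k)$, then (3.3), (3.4) and repeated use of Lemma 3.1 (ii) give $Q_{z^k}(h^k)=o(t_k)$.

Conversely, suppose that $Q_{z^k}(h^k)=o(t_k)$ but that $\tau_k/t_k$ is bounded away from zero along a subsequence. Passing to a further subsequence, we may assume that every ratio $\|h_i^k\|^{i+1}/\tau_k$ converges. Let $i$ be the largest index with a positive limit, and put $u^k:=h_1^k+h_3^k+\cdots+h_i^k$.

The values of $Q_{z^k}$ at $h^k$, at $\bar h^k$ and at $h_l^k$ for $l>i$ are all $o(\tau_k)$. Lemma 3.1 (ii), with $\tau_k$ in place of $t_k$, then gives

$$Q_{z^k}(u^k)=o(\tau_k)=o(\|u^k\|^{i+1}).$$

Since $0\ne u^k\in V_i^\perp$ for large $k$, this contradicts Lemma 3.3.

For the last assertion, suppose that one of the two quantities is $O(t_k)$, while the ratio of the other to $t_k$ tends to infinity along a subsequence. Taking the latter quantity as a new $t_k$ contradicts the equivalence just proved. □

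### 3.3 Main theorem

We say that a monotone $C^m$ mapping $\hat F$ *matches* $F$ if the two mappings have, at $x^*$, the same value, the same skew part of the Jacobian and the same subspaces $V_1,\ldots,V_j$. This relation is symmetric. Objects associated with $\hat F$ will carry a hat.

The following lemma moves approximate solutions from one problem to the other. Its use of a proximal step comes from the Brøndsted-Rockafellar property of monotone operators [3].

**Lemma 3.5** *Suppose that $\hat F$ matches $F$. Let $z^k\to x^*$ be common solutions of GE($F$) and GE($\hat F$). Suppose that*

$$0<\delta_k:=\|x^k-z^k\|\to0,\qquad \hat w^k\in(\hat F+B)(x^k),\qquad\|\hat w^k\|=o(\delta_k^p).$$

*Then there are $y^k$ and $w^k\in T(y^k)$ such that $\|y^k-x^k\|=o(\delta_k)$ and $\|w^k\|=o(\delta_k^p)$.*

**Proof:** We omit the index $k$. By (2.1), there is $y$ such that

$$w:=\delta^{p-1}(x-y)\in T(y).$$

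It suffices to prove that $\|x-y\|=o(\delta)$. Put

$$u:=x-z,\qquad v:=y-z,\qquad t:=\delta^{p+1}+Q_z(v).$$

By (2.2), $\|v\|\le\delta$, and by (2.3), $\hat Q_z(u)=o(\delta^{p+1})$. Lemma 3.4 applies to both mappings with the same $\psi$. Hence

$$\psi(u),\ Q_z(u),\ \hat Q_z(u)=o(t),\qquad \psi(v),\ Q_z(v),\ \hat Q_z(v)=O(t). \tag{3.5}$$

Monotonicity of $B$ gives

$$\langle w,u-v\rangle\le\langle\hat w+F(y)-\hat F(x),u-v\rangle.$$

By (2.4), $F(z)=\hat F(z)$, so $F(y)-\hat F(x)=A_zv+R_z(v)-\hat A_zu-\hat R_z(u)$. Substituting this and dropping the nonpositive term $-\hat Q_z(u)$, we obtain

$$\delta^{p-1}\|u-v\|^2+Q_z(v)\le\langle\hat w,u-v\rangle+\langle R_z(v),u\rangle+\langle\hat R_z(u),v\rangle+\langle Du,v\rangle, \tag{3.6}$$

where $D:=\hat A_z-A_z\to0$.

The first term on the right is $o(\delta^{p+1})$. The next two are $o(t)$ by (3.5) and Lemma 3.1 (i). If $m=1$, then $p=1$, and the last term is $o(\delta^2)=o(t)$. If $m\ge2$, the skew-symmetric matrix $D$ vanishes on $V_1$ by Lemma 3.2, and so

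$$|\langle Du,v\rangle|\le\|D\|\,\mathrm{dist}(u,V_1)\,\mathrm{dist}(v,V_1)\le\|D\|\sqrt{\psi(u)\psi(v)}=o(t).$$

Thus the right side of (3.6) is $o(\delta^{p+1}+Q_z(v))$. Absorbing the multiple of $Q_z(v)$ into the left side yields $\|u-v\|=o(\delta)$. □

We now define the model problem. Let

$$F^{[1]}(x):=F(x^*)+F'(x^*)(x-x^*),$$

$$F^{[j]}(x):=F^{[1]}(x)+\nabla\sum_{i=3,5,\ldots,j}\mathrm{dist}(x-x^*,V_i)^{i+1}\qquad(j\ge3).$$

Let $X_1$ be the solution set of the linearized problem GE($F^{[1]}$). By (2.3) applied to that problem, $X_1\subseteq x^*+V_1$. For odd $i\le m$, put

$$X_i:=X_1\cap(x^*+V_i).$$

By (2.4) and the inclusion $X^*-x^*\subseteq V_m$,

$$X^*\subseteq X_i,\qquad F=F^{[1]}\ \text{ on }X^*. \tag{3.7}$$

The mapping $\hat F:=F^{[j]}$ is monotone and polynomial, and

$$\hat Q_{x^*}(h)=\langle S_{x^*}h,h\rangle+\sum_{i=3,5,\ldots,j}(i+1)\,\mathrm{dist}(h,V_i)^{i+1}.$$

Hence $F^{[j]}$ matches $F$. By (2.3), every solution of GE($F^{[j]}$) lies in $x^*+V_j$, and on this set $F^{[j]}=F^{[1]}$. So the solution set of GE($F^{[j]}$) is $X_j$.

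**Theorem 3.1** *Let $F$ be monotone on $\Re^n$ and of class $C^m$, let $B$ be maximal monotone, and let $x^*\in X^*$. Let $1\le p\le m$, and let $j$ be the largest odd integer not exceeding $p$. Then GE($F$) has an error bound of order $p$ at $x^*$ if and only if both of the following hold:*

(a) *$X^*$ and $X_j$ coincide in a neighborhood of $x^*$.*

(b) *GE($F^{[j]}$) has an error bound of order $p$ at $x^*$.*

*In particular, if $p<3$, these conditions involve only $X^*$ and the linearized problem.*

**Proof:** Suppose that (a) fails. By (3.7), there are $x^k\in X_j\setminus X^*$ with $x^k\to x^*$. Let $z^k$ be the projection of $x^k$ onto $X^*$, and apply Lemma 3.5 with $\hat F=F^{[j]}$ and $\hat w^k=0$. We obtain $y^k\to x^*$ and $w^k\in T(y^k)$ with

$$\mathrm{dist}(y^k,X^*)/\delta_k\to1,\qquad\|w^k\|=o(\delta_k^p).$$

By Lemma 2.1, GE($F$) has no error bound of order $p$ at $x^*$.

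Now suppose that (a) holds. Points near $x^*$ then have the same projection onto $X^*$ and onto $X_j$. If the bound fails for one of GE($F$) and GE($F^{[j]}$), take the sequences given by Lemma 2.1, and let $z^k$ be the projection of $x^k$. Since matching is symmetric, Lemma 3.5 produces sequences of the same kind for the other problem. Hence the bound holds for both problems or for neither. □

The threshold 3 in the last sentence of the theorem is exact. For $F(x)=x^3$ and $B=0$, a bound of order 3 holds at $0$, whereas $X^*=\{0\}$ and $X_1=\Re$.

## 4 Consequences for NCP and other polyhedral problems

In this section, $B$ is polyhedral. The sets $X_i$ are then polyhedra.

### 4.1 The possible orders

The next estimate will show that condition (b) of Theorem 3.1 can be dropped. We state it in a form that also serves for the PPA.

**Lemma 4.1** *Let $i\le m$ be odd and $\eta>0$. There are $\kappa>0$ and a neighborhood $U$ of $x^*$ with the following property. If $x\in U$, $z\in X^*\cap U$, $w\in T(x)$ and $\mathrm{dist}(x,X_i)\ge\eta\|x-z\|$, then*

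$$\|w\|\ge\kappa\|x-z\|\quad\text{or}\quad\langle w,x-z\rangle\ge\kappa\|x-z\|^{i+1}.$$

**Proof:** Otherwise there are $x^k,z^k\to x^*$ with $z^k\in X^*$, and $w^k\in T(x^k)$, such that $\delta_k:=\|x^k-z^k\|>0$ and

$$\mathrm{dist}(x^k,X_i)\ge\eta\delta_k,\qquad\|w^k\|=o(\delta_k),\qquad\langle w^k,x^k-z^k\rangle=o(\delta_k^{i+1}).$$

Since $z^k-x^*\in V_i$, inequality (2.3) and Lemma 3.3 give $\mathrm{dist}(x^k,x^*+V_i)=o(\delta_k)$.

The mapping $F-F^{[1]}$ vanishes at $z^k$, and its Jacobian vanishes at $x^*$. Hence $F(x^k)-F^{[1]}(x^k)=o(\delta_k)$. Theorem 2.1 (i), applied to the linearized problem, gives $\mathrm{dist}(x^k,X_1)=o(\delta_k)$. By Theorem 2.1 (ii), $\mathrm{dist}(x^k,X_i)=o(\delta_k)$, a contradiction. □

**Theorem 4.1** *In the setting of Theorem 3.1, let $B$ be polyhedral. Then the following are equivalent:*

(a) *GE($F$) has an error bound of order $p$ at $x^*$.*

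(b) *$X^*$ coincides near $x^*$ with the polyhedron $X_j$.*

(c) *GE($F$) has an error bound of order $j$ at $x^*$.*

**Proof:** Theorem 3.1 shows that (a) implies (b), and (c) implies (a) because $j\le p$. Assume (b), and apply Lemma 4.1 with $i=j$, $\eta=1$ and $z$ the projection of $x$ onto $X^*$. Either alternative gives $\|w\|\ge\kappa\,\mathrm{dist}(x,X^*)^j$ for $x$ near $x^*$ and $w\in T(x)$. Now (c) follows from Lemma 2.1. □

For infinitely differentiable mappings, the order can be read off at any one solution.

**Theorem 4.2** *Let $F$ be monotone on $\Re^n$ and of class $C^\infty$, and let $B$ be polyhedral.*

(i) *The polyhedra $X_1\supseteq X_3\supseteq\cdots$ do not depend on the choice of $x^*\in X^*$. There is a smallest odd integer $\omega$ such that $X_i=X_\omega$ for all odd $i\ge\omega$.*

(ii) *An error bound of order $p$ holds at $x^*\in X^*$ if and only if $p\ge\omega$ and $X^*$ coincides with $X_\omega$ near $x^*$.*

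(iii) *An error bound of some order holds at every solution if and only if $X^*=X_\omega$. This is the case when $F$ is analytic.*

**Proof:** (i) By Lemma 3.2, the subspaces $V_i$ are the same at all solutions. Let $z\in X^*$. The solutions of the linearizations at $z$ and at $x^*$ lie in $z+V_1=x^*+V_1$. On this set the two linearizations agree, by (2.4) and Lemma 3.2. So $X_1$, and with it every $X_i$, is independent of $x^*$. The number $\omega$ exists because a decreasing sequence of subspaces is eventually constant.

(ii) Sufficiency follows from Theorem 4.1. Conversely, suppose that a bound of order $p$ holds at $x^*$. Then $X_j$ coincides near $x^*$ with $X^*\subseteq x^*+V_\omega$. Since $X_j$ is convex and contains $x^*$, all of $X_j$ lies in $x^*+V_\omega$. Hence $X_j=X_\omega$ and $p\ge j\ge\omega$.

(iii) If a bound holds at every solution, then by (ii) the set $X^*$ is open and closed in the convex set $X_\omega$, so the two are equal. The converse follows from (ii).

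Finally, let $F$ be analytic and $x\in X_\omega$. Then $x-x^*$ lies in every $V_i$, so $Q_{x^*}(x-x^*)=0$. Lemma 2.2 gives $F(x)=F^{[1]}(x)$, and therefore $x\in X^*$. □

### 4.2 The differentiable system of nonlinear equations

We can now answer the question of [4] about the system (1.1).

**Theorem 4.3** *Let $F$ be monotone on $\Re^n$ and of class $C^1$, and suppose that NCP($F$) has an error bound of order 1 at $x^*$. Let $Z$ be any polyhedron such that*

$$(x^*,F(x^*))\in Z\subseteq\{(x,y)\mid x\ge0,\ y\ge0,\ \langle x,y\rangle=0\},$$

*and let $X_Z:=\{x\mid(x,F(x))\in Z\}$. Then there is $K>0$ such that*

$$\mathrm{dist}(x,X_Z)\le K\,\mathrm{dist}((x,F(x)),Z)$$

*for all $x$ near $x^*$. In particular, $\|G_{x^*}(x)\|$ provides a Lipschitzian error bound for (1.1) near $x^*$.*

**Proof:** Let $\rho:=\mathrm{dist}((x,F(x)),Z)$, which tends to zero as $x\to x^*$. The componentwise minimum is 1-Lipschitz and vanishes on $Z$, so $\|H_F(x)\|\le\rho$. Hence $\mathrm{dist}(x,X^*)=O(\rho)$.

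The mapping $F-F^{[1]}$ is locally Lipschitzian and vanishes on $X^*$. Therefore

$$\mathrm{dist}((x,F^{[1]}(x)),Z)=O(\rho).$$

By Theorem 2.1 (ii), there is $x'$ with $(x',F^{[1]}(x'))\in Z$ and $\|x'-x\|=O(\rho)$. This point belongs to $X_1$ and is close to $x^*$, so $x'\in X^*$ by Theorem 4.1. By (3.7), $F(x')=F^{[1]}(x')$, and thus $x'\in X_Z$.

For the last assertion, let $Z$ consist of the pairs $(x,y)$ with $x_{P^*}\ge0$, $y_{N^*}\ge0$ and all other components zero. Then every point of $X_Z$ solves (1.1), and $\rho=\|G_{x^*}(x)\|$ near $x^*$. □

Thus Assumption 3.2 of [4] follows from Assumption 3.1 there, and it can be deleted from the convergence theorem for Algorithm Hybrid [4, Theorem 3.1]. Taking for $Z$ the other faces of the complementarity set gives the piecewise error bounds used in the analysis of Newton-type methods in [7].

### 4.3 Rate of convergence of the PPA

Under a Lipschitzian error bound, the PPA converges superlinearly when $\lambda_k\to\infty$ [24]. The next theorem gives the rate for the remaining orders. Its lower bound uses an invariant set of slow trajectories, an idea familiar from evolution equations [8].

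**Theorem 4.4** *In the setting of Theorem 4.2, suppose that an error bound of some order holds at every solution and that $\omega\ge3$. Let $\{x^k\}$ be generated by the exact PPA with $\lambda_k=\lambda_0\alpha^{-k}$, where $\lambda_0>0$ and $0<\alpha\le1$. Put $\sigma_k:=\sum_{l<k}\lambda_l$.*

(i) *For every $x^0$, we have $\mathrm{dist}(x^k,X^*)=O(\sigma_k^{-1/(\omega-1)})$.*

(ii) *For all $x^0$ in a nonempty open set, $\liminf_k\sigma_k^{1/(\omega-1)}\mathrm{dist}(x^k,X^*)>0$.*

**Proof:** Consider a step (2.1) with $\lambda\ge\lambda_0$, and let $\delta$ and $\delta_+$ be the distances of $x$ and $x^+$ from $X^*$. Fix a solution $x^*$, an odd integer $i$ and $\eta>0$. We first show that there is $\kappa'>0$ such that, for $x$ near $x^*$,

$$\mathrm{dist}(x^+,X_i)\ge\eta\delta_+\ \Longrightarrow\ \delta-\delta_+\ge\kappa'\lambda\delta_+^i. \tag{4.1}$$

We may assume that $0<\delta_+\le1$. If $\delta\ge2\delta_+$, then (2.2) gives $\delta-\delta_+\ge\delta/2\ge\lambda\|w\|/2$, and Lemma 4.1 gives $\|w\|\ge\kappa\delta_+^i$.

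If $\delta<2\delta_+$, let $z$ be the projection of $x$ onto $X^*$. Then $\delta_+\le\|x^+-z\|\le2\delta_+$. Lemma 4.1 with $\eta/2$, together with (2.2), yields

$$3\delta_+(\delta-\delta_+)\ge\delta^2-\delta_+^2\ge\min\{\lambda^2\kappa^2\delta_+^2,\ 2\lambda\kappa\delta_+^{i+1}\}.$$

This proves (4.1).

(i) Let $x^*$ be the limit of $\{x^k\}$ and $\delta_k:=\mathrm{dist}(x^k,X^*)$. Since $X^*=X_\omega$, (4.1) gives

$$\delta_{k+1}+\kappa'\lambda_k\delta_{k+1}^\omega\le\delta_k$$

for all $k$ from some $k_0\ge1$ on. Put $\gamma:=1/(\omega-1)$ and $b_k:=K\sigma_k^{-\gamma}$. We have $\gamma+1=\gamma\omega$ and $\sigma_{k+1}\le(1+1/\alpha)\sigma_k$. Hence, for large $K$,

$$b_k-b_{k+1}\le K\gamma\lambda_k\sigma_k^{-\gamma\omega}\le\kappa'\lambda_kb_{k+1}^\omega\qquad\forall k\ge1 .$$

Enlarge $K$ so that $\delta_{k_0}\le b_{k_0}$. Since $s\mapsto s+\kappa'\lambda_ks^\omega$ is increasing, induction gives $\delta_k\le b_k$ for all $k\ge k_0$.

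(ii) Take $x^*$ in the relative interior of $X^*$, and translate so that $x^*=0$. Near $0$, the set $X^*$ coincides with a subspace $L$. The polyhedron $X_{\omega-2}$ coincides near $0$ with its tangent cone, which has the form $L+\Gamma$ for a closed convex cone $\Gamma\subseteq L^\perp$. We have $\Gamma\ne\{0\}$, since otherwise $X_{\omega-2}\subseteq L\subseteq V_\omega$, contrary to the minimality of $\omega$.

By (2.2), iterates starting in a small ball about $0$ stay in it. For a step in this ball, let $y$ and $y^+$ be the components of $x$ and $x^+$ in $L^\perp$. Then $\delta=\|y\|$, $\delta_+=\|y^+\|$ and $z:=x^+-y^+\in X^*$. Let

$$a(y):=\max\{\langle y,d\rangle\mid d\in\Gamma,\ \|d\|\le1\},$$

which is the norm of the projection of $y$ onto $\Gamma$. We claim that, for a constant $K$,

$$a(y)-a(y^+)\le\tfrac12(\delta-\delta_+)+K\lambda\delta_+^\omega. \tag{4.2}$$

For small $u\in\Gamma$, the point $z+u$ lies in $X_1$, so it solves the linearization at $z$. That is, $-F(z)-A_zu\in B(z+u)$. Monotonicity of $B$ gives

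$$\lambda^{-1}\langle y-y^+,u-y^+\rangle=\langle w,u-y^+\rangle\le\langle R_z(y^+),u\rangle-Q_z(y^+). \tag{4.3}$$

If $\delta_+=0$, this shows that $a(y)=0$, and (4.2) holds. Otherwise, take $u:=2\delta_+d$, where $d$ attains $a(y)$. Since $u\in V_{\omega-2}=V_{\omega-1}(z)$, we have $Q_z(u)=O(\delta_+^{\omega+1})$.

In a small enough ball, the right side of (4.3) is then at most $2K\delta_+^{\omega+1}$ for some $K$. Indeed, if not, there would be a sequence of steps approaching $0$ along which $t:=\langle R_z(y^+),u\rangle$ satisfies $t\ge Q_z(y^+)$ and $t/\delta_+^{\omega+1}\to\infty$. Lemma 3.1 (i), with $m=\omega$, would give the contradiction $t=o(t)$.

Since $\langle y-y^+,y^+\rangle\le\delta_+(\delta-\delta_+)$ and $a(y)-a(y^+)\le\langle y-y^+,d\rangle$, the claim (4.2) follows from (4.3).

Next, suppose that $a(y)\ge3\delta/4>0$. Then $\delta_+>0$ by (4.2). If $a(y^+)<3\delta_+/4$, then (4.2) gives

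$$\delta-\delta_+\le4K\lambda\delta_+^\omega.$$

In that case we also have $\mathrm{dist}(x^+,X_{\omega-2})\ge\mathrm{dist}(y^+,\Gamma)\ge\delta_+/2$, so (4.1) gives

$$\delta-\delta_+\ge\kappa'\lambda\delta_+^{\omega-2}.$$

These inequalities are incompatible in a small enough ball. Hence the condition $a(y)\ge3\delta/4>0$ is preserved by each step.

The points $x^0$ of the open ball with $a(y^0)>3\delta_0/4$ form a nonempty open set. For such a point, $\xi_k:=a(y^k)-\delta_k/2$ satisfies

$$0<\delta_k/4\le\xi_k\le\delta_k/2,\qquad \xi_k-\xi_{k+1}\le4^\omega K\lambda_k\xi_{k+1}^\omega .$$

By convexity of $s\mapsto s^{1-\omega}$,

$$\xi_{k+1}^{1-\omega}-\xi_k^{1-\omega}\le(\omega-1)\xi_{k+1}^{-\omega}(\xi_k-\xi_{k+1})\le(\omega-1)4^\omega K\lambda_k.$$

Summation over $k$ proves (ii). □

We add several remarks on these results and their hypotheses.

- Consider $C^\infty$ polyhedral problems with a Hölder bound at every solution, and let $\alpha<1$. The exact PPA converges superlinearly from every starting point if and only if $\omega=1$. Otherwise its worst-case rate is exactly $\alpha^{k/(\omega-1)}$.

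- For constant parameters, Theorem 4.4 gives the sharp rate $k^{-1/(\omega-1)}$. The usual argument for maximal monotone operators (see [12]) discards the middle term of (2.2) and yields $k^{-1/(2\omega-2)}$.

- The restriction $p\le m$ in Theorem 4.1 cannot be relaxed. Let $p>m$, let $\Delta$ be a closed disc in the interior of $\Re^2_+$, and let $F=\nabla\,\mathrm{dist}(\cdot,\Delta)^{p+1}$. Then $F$ is monotone and $C^m$. The solution set of NCP($F$) is $\Delta$, and the best order at its boundary points is $p$.

- Polyhedrality of $B$ is needed for the orders to be odd. With $n=1$, $F=0$ and $B=\partial|\cdot|^{p+1}$, the best order is any prescribed $p\ge1$.

- Monotonicity on $\Re^n_+$ alone is not enough. For $F(x)=x^2$, the best order for NCP($F$) at $0$ is 2. Theorem 4.3 fails as well. Write $x=(1+u,1+v,r,s)$ and let
$$F(x)=(r+s,\ 2vr+4vs,\ -u-v^2,\ -u-2v^2).$$
The symmetric part of $F'$ is $\mathrm{diag}(0,2r+4s,0,0)$, so $F$ is monotone on $\Re^4_+$. Near $x^*=(1,1,0,0)$, the solution set is $\{r=s=0,\ u+2v^2\le0\}$. A bound of order 1 holds, because $|r|,|s|\le2\|H_F(x)\|$ and $u+2v^2\le\|H_F(x)\|$. However, $x^*$ is the only solution of (1.1), and $\|G_{x^*}(x)\|=v^2$ on the curve $r=s=0$, $u=-v^2$.

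## 5 Concluding Remarks

For generalized equations whose single-valued part is $C^m$ and monotone on $\Re^n$, we have characterized the error bounds of every order $p\le m$, with no assumption of isolatedness or nondegeneracy. For NCP, the characterization reduces to the local equality of the solution set and an explicit polyhedron. It shows that such orders can be rounded down to odd integers, and that the second error bound assumed in [4] is redundant.

Two questions are left open.

(i) The KKT mapping of a convex program with nonlinear constraints is in general monotone only where the multipliers are nonnegative. The last example shows that our results do not carry over unchanged. It would be useful to find the right model problem for this case.

(ii) Our compactness arguments do not give the error bound constant or the size of the neighborhood. Computable estimates of these quantities would bear on the other question raised in [4], namely how to recognize that the index sets have been identified. We have not addressed that question here.
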